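# Sparse Adaptive Control of Noise-Free, Fully Actuated Systems Without a Full-Rank History Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sparse identification during trajectory tracking for fully actuated nonlinear systems with an exact linear parametrization and noise-free state measurements. Sparsity-promoting integral concurrent learning (SP-ICL) with penalty weight $\lambda$ is known to have an ultimate bound of order $\sqrt\lambda$ for small $\lambda$, under gain conditions and with a full-rank history stack. We remove the gain conditions and replace the rank condition with a weaker null space condition. For a given stack signal and a parameter interior to the projection set, this condition is necessary and sufficient for the errors to settle uniformly, at speed of order $\lambda$, in a ball of radius $O(\lambda)$. That radius has optimal order when the parameter is nonzero.

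We then construct a locally Lipschitz update law with no residual tracking error. With a rank-based data selection rule and no excitation assumption, it gives exponential tracking and converges exponentially to the model of least elastic-net penalty that reproduces the trajectory. It finds that model's signed support in finite time. Under the null space condition and for a sufficiently large threshold, it recovers the true model in the same sense, even with an empty stack.

## I. Introduction

A model-based tracking controller can cancel only the dynamics that its model captures. When the governing terms are unknown, a designer can list many candidate terms and learn their coefficients during operation. Enlarging the list makes it more likely to contain the true terms, but also makes those terms harder to distinguish along one trajectory.

Classical adaptive laws identify all coefficients under persistent excitation [2], for which Morgan and Narendra gave an exact integral formulation [3]. Concurrent learning [4] and its integral version [5] instead require recorded data of full rank. Partial excitation methods relax this requirement and identify the excited component of the parameter [6], [7]. These methods do not use sparsity to determine the remaining component.

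Sparse regression [8] exploits the fact that few candidate terms are active. Satharasi et al. [1] brought this idea into the feedback loop by adding an $\ell_1$ subgradient to integral concurrent learning. Their main theorem gives an ultimate bound of order $\sqrt\lambda$ for the resulting SP-ICL law, assuming a full-rank stack and gain conditions. It does not address recovery of the active terms. Ogri et al. [9] later incorporated forgetting and approximation errors. They also assume a positive definite Gramian on an initial interval and conclude ultimate boundedness.

Mirror descent offers another route to sparsity. Boffi and Slotine [10] characterize the limit of such an adaptation law, assuming that it converges to a model that fits the entire trajectory. Boveiri and Mohajerin Esfahani [11] prove tracking and regret guarantees in discrete time. For a fixed regression matrix, much more is known, including exact null space conditions [12], their relation to linear error bounds for $\ell_1$ regularization [13], and linear convergence of linearized Bregman methods [14], [15].

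This paper strengthens the main theorem of [1] in two ways. Both retain its setting of full actuation, exact parametrization and noise-free measurements.

- Theorem 1 concerns the unmodified SP-ICL law with arbitrary gains and a given stack signal. It proves a uniform settling estimate with ultimate bound $O(\lambda)$ when every direction along which the $\ell_1$ norm does not initially increase from the true parameter is excited. If the parameter is interior to the projection set, this condition is also necessary for the estimate. If the parameter is also nonzero, the order $\lambda$ is optimal.
- Theorem 2 concerns a locally Lipschitz law with an adaptive penalty weight. With at most as many stored data pairs as parameters, selected by exact rank tests, it needs no excitation assumption. It achieves exponential tracking, exponential convergence to the least-penalty model consistent with the trajectory, and finite-time recovery of that model's signs. Under the condition of Theorem 1 and for a sufficiently large threshold, it recovers the true model without any stored data.

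The main difficulty is that the unexcited directions can move with time, so a fixed splitting into excited and unexcited subspaces need not exist. We use an estimate on time windows in which the penalty supplies the missing observability. To remove the bias, we show that one scalar filter computes the inner product of the estimator's dual state with the unknown parameter. The penalty can then be applied only when it decreases the Lyapunov function.

## II. Problem Formulation

The plant is

$$\dot x=Y(x)\theta+g(x)u,\tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown constant $\theta\in\mathbb R^p$. The maps $Y$ and $g$ are known and locally Lipschitz. The reference $x_d$ is continuously differentiable and satisfies $\|x_d(t)\|\le\bar x_d$ for $t\ge t_0$.

**Assumption 1.** The matrix $g(x)$ has full row rank for every $x$.

Let $g^+$ be its right pseudoinverse and let $\hat\theta$ be the parameter estimate. Set $e=x-x_d$ and $\tilde\theta=\theta-\hat\theta$. As in [1], the input is

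$$u=g^+(x)\big(\dot x_d-Y(x)\hat\theta-Ke\big),\qquad K=K^\top\succ0,\tag{2}$$

so that

$$\dot e=-Ke+Y(x)\tilde\theta.\tag{3}$$

Write $k=\lambda_{\min}(K)$, $Y_d(t)=Y(x_d(t))$, $S=\{i:\theta_i\ne0\}$ and $s=|S|$. The adaptation gains are a scalar $\gamma>0$ and a diagonal matrix $\Gamma\succ0$ with largest entry $\bar\Gamma$. Errors are measured by

$$\|v\|_\Gamma^2=v^\top\Gamma^{-1}v,\qquad R=\big(\|e\|^2+\|\tilde\theta\|_\Gamma^2\big)^{1/2}.$$

We use $[a]_+=\max\{a,0\}$ and $\operatorname{sign}(0)=0$, and denote the subdifferential of $\|\cdot\|_1$ by $\operatorname{SGN}$. The unsubscripted positive constants $c$ and $C$ may change between occurrences. Differential relations hold almost everywhere.

## III. Parameter Estimator Design

Integrating (1) over a past interval $[t',t'']$ gives $U_f=Y_f\theta$, where

$$Y_f=\int_{t'}^{t''}Y(x)\,dt,\qquad U_f=x(t'')-x(t')-\int_{t'}^{t''}g(x)u\,dt.$$

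A history stack holds at most $N$ such pairs and changes finitely often on bounded intervals. It may be empty. With $\kappa>0$ and $\omega_i=(1+\kappa\|Y_{fi}\|^2)^{-1}$, define

$$\mathcal Y=\sum_i\omega_iY_{fi}^\top Y_{fi},\qquad \mathcal U=\sum_i\omega_iY_{fi}^\top U_{fi},\qquad \mathcal W=\sum_i\omega_i\|U_{fi}\|^2.\tag{4}$$

Then $\mathcal U=\mathcal Y\theta$, $\mathcal W=\theta^\top\mathcal U$ and $0\preceq\mathcal Y\preceq\bar yI$, where $\bar y=N/\kappa$.

Unless a selection rule is specified, $\mathcal Y(\cdot)$ is treated as a given signal. A trajectory whose stack is selected online is a solution for the signal it generates, so the estimates below apply to it. Statements that are uniform over solutions or over $\lambda$ refer to a fixed signal.

### A. Hidden Directions

The excitation of a direction $v$ on $[t,t+L]$ is measured by the seminorm

$$E_{t,L}(v)=\max_{\tau\in[t,t+L]}\Big\|\int_t^\tau Y_d(r)v\,dr\Big\|+\Big(\int_t^{t+L}v^\top\mathcal Y(r)v\,dr\Big)^{1/2}.\tag{5}$$

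The first term follows the integral formulation in [3]. For a constant $M_L$ independent of $t$,

$$E_{t,L}(v)\le M_L\|v\|,\qquad E_{t',L'}(v)\le2E_{t,L}(v)\ \text{ if }[t',t'+L']\subset[t,t+L].\tag{6}$$

The set of *hidden directions* is

$$\mathcal Z=\Big\{v:\liminf_{t\to\infty}E_{t,L}(v)=0\ \text{ for every }L>0\Big\}.$$

The directional derivative of the $\ell_1$ norm at $\theta$ is

$$h(v)=\sum_{i\in S}\operatorname{sign}(\theta_i)v_i+\sum_{i\notin S}|v_i|.\tag{7}$$

It satisfies $\|\theta+v\|_1-\|\theta\|_1\ge h(v)\ge-\sqrt s\,\|v\|$.

**Assumption 2.** Every nonzero $v\in\mathcal Z$ satisfies $h(v)>0$.

**Remark 1.** The rank condition of [1], namely $\mathcal Y(t)\succeq\underline yI\succ0$ for all large $t$, forces $\mathcal Z=\{0\}$ and so implies Assumption 2. Section V shows that the converse fails. Assumption 2 is a time-varying version of the fixed-vector null space condition of compressed sensing [12, Ch. 4].

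**Lemma 1.** *Let $f:\mathbb R^p\to\mathbb R$ be continuous, positively homogeneous of degree one, and positive on $\mathcal Z\setminus\{0\}$. Then there are $L,A,m_0>0$ such that*

$$f(v)+AE_{t,L}(v)\ge m_0\|v\|\qquad\text{for all }v\in\mathbb R^p,\ t\ge t_0.\tag{8}$$

*Proof.* Otherwise, for each integer $j\ge1$ there are $t_j\ge t_0$ and a unit vector $v_j$ with $f(v_j)+jE_{t_j,2j}(v_j)<1/j$. Since $f$ is bounded on the unit sphere, $E_{t_j,2j}(v_j)\to0$. Along a subsequence, $v_j$ converges to a unit vector $v$ with $f(v)\le0$. For fixed $L$ and $j\ge L$, (6) gives

$$E_{t_j+j,L}(v)\le2E_{t_j,2j}(v_j)+M_L\|v-v_j\|\to0.$$

Thus $v\in\mathcal Z$, a contradiction. ∎

### B. The SP-ICL Update Law

Given a bound $r_\theta\ge\|\theta\|$, the law of [1] is

$$\dot{\hat\theta}\in\operatorname{proj}(\hat\theta,\phi,\Gamma)-\lambda\gamma\Gamma\operatorname{SGN}(\hat\theta),\qquad \phi=\Gamma\big(Y(x)^\top e+\gamma(\mathcal U-\mathcal Y\hat\theta)\big).\tag{9}$$

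The smooth projection equals $\phi$ when $\|\hat\theta\|<r_\theta$. By [16, Lemma E.1], it satisfies

$$\|\operatorname{proj}(\hat\theta,\phi,\Gamma)\|_\Gamma\le\|\phi\|_\Gamma,\qquad \tilde\theta^\top\Gamma^{-1}\operatorname{proj}(\hat\theta,\phi,\Gamma)\ge\tilde\theta^\top\Gamma^{-1}\phi.\tag{10}$$

Estimates are initialized in the ball $\|\hat\theta\|\le r_\theta+\epsilon$, where $\epsilon>0$ is the projection margin. This ball is invariant [1, Lemma 2]. As in [1], absolutely continuous solutions of (3), (9) exist locally, and bounded maximal solutions are defined for all future times.

### C. An Update Law with an Adaptive Penalty

Choose $\mu,\rho>0$. Define the elastic-net penalty and the componentwise soft threshold by

$$\psi(\xi)=\mu\|\xi\|_1+\tfrac12\|\xi\|_\Gamma^2,\qquad \mathcal S_\mu(a)=\operatorname{sign}(a)[|a|-\mu]_+.$$

The new estimator has states $w\in\mathbb R^p$, $\zeta\in\mathbb R^n$ and $\beta\in\mathbb R$. It computes

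$$\vartheta=\Gamma\mathcal S_\mu(w),\qquad e_a=e-\zeta,\qquad b=\beta+\tfrac12\|e_a\|^2,\qquad \nu=\rho[w^\top\vartheta-b]_+,$$

and is governed by

$$\begin{aligned}
\dot w&=Y(x)^\top e_a+\gamma(\mathcal U-\mathcal Y\vartheta)-\nu w,\\
\dot\beta&=e_a^\top\big(Ke_a+Y(x)\vartheta\big)+\gamma(\mathcal W-\mathcal U^\top\vartheta)-\nu b,\\
\dot\zeta&=-K\zeta+Y(x)(\vartheta-\hat\theta),\\
\hat\theta_i&=\operatorname{sign}(\vartheta_i)\min\{|\vartheta_i|,\,2[|\vartheta_i|-\delta]_+\},
\end{aligned}\tag{11}$$

where

$$\delta=\frac1{(1+t-t_0)(1+\|Y(x)\|)}.$$

The initial values are $w(t_0)=0$, $\zeta(t_0)=0$ and $\beta(t_0)=-\frac12\|e(t_0)\|^2$, so that $b(t_0)=0$.

The right-hand side is locally Lipschitz in the states. It uses neither $\dot x$ nor any knowledge of $r_\theta$, $s$ or an excitation level. The last line of (11) gives $\hat\theta_i=0$ if $|\vartheta_i|\le\delta$ and $\hat\theta_i=\vartheta_i$ if $|\vartheta_i|\ge2\delta$. In all cases, $|\hat\theta_i-\vartheta_i|\le\delta$.

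By the definition of $\mathcal S_\mu$, we have $w=\Gamma^{-1}\vartheta+\mu\sigma$ for some $\sigma\in\operatorname{SGN}(\vartheta)$. Hence $w\in\partial\psi(\vartheta)$, and $-\nu w$ is a penalty term with adaptive weight $\nu$. With $q=\vartheta-\theta$, (3) and (11) give

$$\dot e_a=-Ke_a-Y(x_d+e_a+\zeta)q.\tag{12}$$

**Remark 2.** Thresholding a dual state comes from linearized Bregman methods [14], [17], and Bregman Lyapunov functions are used for adaptive control in [10]. The signal $e_a$ is an augmented error [18], and the last line of (11) is firm shrinkage [19]. Summarizing the past by one linear constraint is related to Haugazeau-type methods [20]. Here that constraint is maintained in closed loop by the filter for $\beta$ and determines the penalty weight.

**Lemma 2.**

1. *If $b=w^\top\theta$ initially, then $b=w^\top\theta$ along the solution.*
2. *For $\xi\in\mathbb R^p$, the function $\mathcal B_\xi(w)=\psi(\xi)+\frac12\|\vartheta\|_\Gamma^2-w^\top\xi$ is continuously differentiable with gradient $\vartheta-\xi$. For some $C_\xi$ and all $w$,*

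$$\tfrac12\|\vartheta-\xi\|_\Gamma^2\le\mathcal B_\xi(w)\le C_\xi\|\vartheta-\xi\|_\Gamma^2.\tag{13}$$

*Proof.* From (4), (11) and (12),

$$\dot b=e_a^\top Y(x)\theta+\gamma\theta^\top(\mathcal U-\mathcal Y\vartheta)-\nu b.$$

Therefore $\frac d{dt}(b-w^\top\theta)=-\nu(b-w^\top\theta)$, which proves the first claim.

The gradient formula follows from $\frac d{da}\frac12\mathcal S_\mu(a)^2=\mathcal S_\mu(a)$. Substituting $w=\Gamma^{-1}\vartheta+\mu\sigma$ gives

$$\mathcal B_\xi(w)=\tfrac12\|\vartheta-\xi\|_\Gamma^2+\mu\sum_i(|\xi_i|-\sigma_i\xi_i).$$

Each summand is nonnegative and vanishes unless $\xi_i\ne0$ and $\vartheta_i\xi_i\le0$. In that case $|\vartheta_i-\xi_i|\ge|\xi_i|$, so the summand is at most $2(\vartheta_i-\xi_i)^2/|\xi_i|$. ∎

The law (11) can be used with any stack. Its strongest guarantee uses the following rule.

> **Algorithm 1: Rank-Based Data Selection.** Fix $T>0$ and start with an empty stack. At each time $t_0+jT$, $j\ge1$, examine the preceding interval of length $T$. While some subinterval has a matrix $Y_f$ that does not vanish on $\ker\mathcal Y$, append its pair $(Y_f,U_f)$ and recompute (4).

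Each addition lowers $\dim\ker\mathcal Y$, so at most $p$ pairs are ever stored.

## IV. Stability Analysis

Both update laws are analyzed with the following estimate.

**Lemma 3.** *Suppose (8) holds, and let $B>0$. There are $c_1,C_1,\bar\zeta>0$ with the following property. On $I=[t,t+L]$, where $t\ge t_0$, let $e_a$, $q$ and $\zeta$ be absolutely continuous functions that satisfy (12), with $\|e_a\|,\|q\|\le B$ and $\|\zeta\|\le\bar\zeta$. Set*

$$D=e_a^\top Ke_a+\gamma q^\top\mathcal Yq,\qquad Q=\int_ID,\qquad J=\int_I\|\dot q\|.$$

*Then, for every $\tau\in I$,*

$$f(q(\tau))\ge c_1\max_I\big(\|e_a\|^2+\|q\|_\Gamma^2\big)^{1/2}-C_1(\sqrt Q+J).\tag{14}$$

*Proof.* Take $\bar\zeta\le1$. Let $\bar Y$ and $\ell$ be a bound and a Lipschitz constant for $Y$ on the ball of radius $\bar x_d+B+1$. Put $v=q(\tau)$ and $\bar e=\max_I\|e_a\|$. Then $\|q-v\|\le J$ on $I$, and $\int_I\|e_a\|\le\sqrt{LQ/k}$.

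Let $I'\subset I$ be an interval of length $d\in(0,L]$ that contains a maximizer of $\|e_a\|$. By (12),

$$\bar e\le\frac1d\int_{I'}\|e_a\|+\int_{I'}\|\dot e_a\|\le(d^{-1}+\|K\|)\sqrt{LQ/k}+d\bar Y(\|v\|+J).$$

Next, with $x=x_d+e_a+\zeta$,

$$Y_dv=-\dot e_a-Ke_a+Y_d(v-q)+(Y_d-Y(x))q.$$

The last term has norm at most $\ell B\|e_a\|+\ell\bar\zeta(\|v\|+J)$. The triangle inequality also gives

$$\Big(\int_Iv^\top\mathcal Yv\Big)^{1/2}\le\sqrt{Q/\gamma}+\sqrt{L\bar y}\,J.$$

Integrating the identity for $Y_dv$ therefore yields

$$E_{t,L}(v)\le2\bar e+L\ell\bar\zeta\|v\|+C(\sqrt Q+J).$$

Fix $d$ and $\bar\zeta$ so that $(2A+1)d\bar Y+AL\ell\bar\zeta\le m_0/2$. The bounds on $\bar e$ and $E_{t,L}(v)$ then give

$$AE_{t,L}(v)+\bar e\le\tfrac{m_0}2\|v\|+C(\sqrt Q+J).$$

By (8), $f(v)\ge\frac{m_0}2\|v\|+\bar e-C(\sqrt Q+J)$. Since $\max_I\|q\|\le\|v\|+J$, (14) follows. ∎

**Theorem 1.** *Consider (3), (9) under Assumption 1, with $\|\theta\|\le r_\theta$, arbitrary gains $K,\gamma,\Gamma$ as in Section II, and a given stack signal. Every maximal solution is bounded and defined for all future times. Moreover:*

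1. *Suppose Assumption 2 holds. For all $R_0,\bar\lambda>0$ there are $c_*,C_*>0$ such that, for all $\lambda\in(0,\bar\lambda]$ and $t_1\ge t_0$, every solution starting at $t_1$ with $R(t_1)\le R_0$ satisfies*

$$R(t)\le\big[R(t_1)-c_*\lambda(t-t_1)\big]_++C_*\lambda,\qquad t\ge t_1.\tag{15}$$

2. *Suppose $\|\theta\|<r_\theta$. If the conclusion of item 1 holds for one pair $(R_0,\bar\lambda)$, then Assumption 2 holds. If $h(v)<0$ for some $v\in\mathcal Z$, there is $\eta>0$ such that $\limsup_{t\to\infty}R(t)\ge\eta$ for every $\lambda>0$ and every solution.*

3. *Suppose $0<\|\theta\|<r_\theta$. There is $c_0>0$ such that $\limsup_{t\to\infty}R(t)\ge c_0\min\{\lambda,1\}$ for every $\lambda>0$ and every solution.*

*Proof.* **Part 1 – Boundedness.** Use the notation of Lemma 3 with $e_a=e$, $q=-\tilde\theta$ and $\zeta=0$. Let $V=R^2/2$, and let $\sigma\in\operatorname{SGN}(\hat\theta)$ be the selection made by the solution. Then $\tilde\theta^\top\sigma\le\|\theta\|_1-\|\hat\theta\|_1\le-h(q)$. Hence (3), (9) and (10) give

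$$\dot V\le-D-\lambda\gamma h(q)\le-D+\lambda\gamma\sqrt s\,\|\tilde\theta\|.\tag{16}$$

Since $\|\tilde\theta\|\le2r_\theta+\epsilon$, we have $\dot V\le0$ whenever $k\|e\|^2\ge\lambda\gamma\sqrt s(2r_\theta+\epsilon)$. Solutions are therefore bounded, uniformly for $R(t_1)\le R_0$ and $\lambda\le\bar\lambda$, and exist for all future times.

Put $g_0=\gamma\sqrt{s\bar\Gamma}$. Then (16) gives $\dot V\le\lambda g_0R$, and so

$$R(t')\le R(t)+\lambda g_0(t'-t),\qquad t'\ge t.\tag{17}$$

**Part 2 – Sufficiency.** Apply Lemmas 1 and 3 with $f=h$. Since $\|\phi\|\le C\sqrt D$, (9) and (10) give $J\le C(\sqrt Q+\lambda)$. Integrating (16) over $[t,t+L]$ and using (14), we obtain

$$\begin{aligned}R(t+L)^2-R(t)^2&\le-2Q-2\lambda\gamma L\big(c_1R(t)-C\sqrt Q-C\lambda\big)\\&\le-4c_2\lambda R(t)+C_2\lambda^2.\end{aligned}$$

Here $c_2=\gamma Lc_1/2$, and the second line follows by maximizing over $\sqrt Q$. The constants do not depend on $\lambda\in(0,\bar\lambda]$.

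Let $C_3=C_2/(2c_2)$. If $R(t)\ge C_3\lambda$, then $R(t+L)^2\le R(t)^2-2c_2\lambda R(t)$, which implies $R(t+L)\le R(t)-c_2\lambda$. Otherwise, (17) gives $R(t+L)\le(C_3+g_0L)\lambda$. By induction,

$$R(t_1+jL)\le\max\{R(t_1)-jc_2\lambda,\ (C_3+g_0L)\lambda\}.$$

Applying (17) between these times proves (15) with $c_*=c_2/L$ and $C_*=c_2+C_3+2g_0L$.

**Part 3 – Necessity.** Choose $\eta_0\in(0,1]$ such that $R\le\eta_0$ implies $\|\hat\theta\|<r_\theta$ and $\hat\theta_i\theta_i>0$ for all $i\in S$. Take $v\in\mathcal Z$ with $\|v\|_\Gamma=1$, and set $\chi=v^\top\Gamma^{-1}(\hat\theta-\theta)$. Then $|\chi|\le R$.

Suppose $R\le\eta\le\eta_0$ on $[t,t+L]$, where $L>0$ is now arbitrary. On this interval the projection is inactive and $v^\top\sigma\le h(v)$. Consequently,

$$\dot\chi\ge e^\top Y_dv+\gamma v^\top\mathcal Y\tilde\theta-C\|e\|^2-\lambda\gamma h(v).$$

Each of the first two terms has an integral of absolute value at most $C(1+L)E_{t,L}(v)$. For the first, integrate by parts and use the boundedness of $e$ and $\dot e$. For the second, use the Cauchy–Schwarz inequality. In addition, (16) gives $k\int_t^{t+L}\|e\|^2\le\eta^2/2+\lambda g_0\eta L$. Thus

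$$\chi(t+L)-\chi(t)\ge-\lambda\gamma Lh(v)-C_4(\eta^2+\lambda L\eta)-C_4(1+L)E_{t,L}(v),\tag{18}$$

where $C_4$ is independent of $t,L,\eta,\lambda$ and the solution.

Assume that (15) holds and $h(v)\le0$. Choose

$$0<r\le\min\{R_0,\eta_0/2\},\qquad \lambda=\min\{\bar\lambda,r/(4C_*)\},\qquad L=r/(c_*\lambda).$$

Start at time $t_1$ with $e=0$ and $\hat\theta=\theta+rv$. Then $\chi(t_1)=R(t_1)=r$. By (15), $R\le2r$ throughout and $R(t_1+L)\le r/4$. Apply (18) with $\eta=2r$ along starting times for which $E_{t_1,L}(v)\to0$. This gives

$$\tfrac34r\le C_4(4+2/c_*)r^2,$$

which is false for small $r$. Hence Assumption 2 holds.

If $h(v)<0$, fix $\eta\in(0,\eta_0]$ with $C_4\eta\le\gamma|h(v)|/2$. Suppose a solution has $\limsup R<\eta$. Applying (18) along times $t\to\infty$ with $E_{t,L}(v)\to0$ gives

$$2\eta\ge\tfrac12\lambda\gamma L|h(v)|-C_4\eta^2$$

for every $L$, which is impossible.

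**Part 4 – Optimality of the order.** Fix $i\in S$. While $R\le\eta_0$, (9) gives

$$\Gamma_{ii}^{-1}\frac d{dt}|\hat\theta_i|\le C_5R-\lambda\gamma,$$

with $C_5>0$ independent of $\lambda$. If $\limsup R<\min\{\eta_0,\lambda\gamma/C_5\}$, the derivative of $|\hat\theta_i|$ is eventually bounded above by a negative constant. This is impossible, and item 3 follows. ∎

The second theorem needs two more definitions. For a closed-loop trajectory, let

$$\mathcal N=\{v:Y(x(t))v=0\text{ for all }t\ge t_0\},\qquad \theta^\dagger=\operatorname*{arg\,min}_{\xi\in\theta+\mathcal N}\psi(\xi).$$

The set $\theta+\mathcal N$ consists exactly of the parameters that reproduce the entire state and input record, so no estimator can distinguish its elements from that record. The minimizer is unique because $\psi$ is strongly convex.

The counterpart of Assumption 2 for $\psi$ is

$$f_\mu(v):=\mu h(v)+\theta^\top\Gamma^{-1}v>0\qquad\text{for all }v\in\mathcal Z\setminus\{0\},\tag{19}$$

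where $f_\mu$ is the directional derivative of $\psi$ at $\theta$. Under Assumption 2, Lemma 1 gives $h(v)\ge m_0\|v\|$ on $\mathcal Z$, so (19) holds for every $\mu>\|\Gamma^{-1}\theta\|/m_0$. Under the rank condition of [1], it holds for every $\mu>0$.

**Theorem 2.** *Consider (3), (11) under Assumption 1, with arbitrary $x(t_0)$, arbitrary gains $K,\gamma,\Gamma$ as in Section II, and $\mu,\rho>0$. The solution exists for all $t\ge t_0$, and all states are bounded. Moreover:*

1. *For any stack and without any excitation assumption, $e(t)\to0$ and $\limsup_{t\to\infty}\psi(\hat\theta(t))\le\psi(\theta)$.*

2. *If the stack is generated by Algorithm 1, then, without any excitation assumption, there are trajectory-dependent $c,C>0$ and $t_*<\infty$ such that*

$$\|e(t)\|+\|\hat\theta(t)-\theta^\dagger\|\le C\exp(-c(t-t_0))\quad(t\ge t_0),$$

$$\operatorname{sign}\hat\theta(t)=\operatorname{sign}\theta^\dagger\quad(t\ge t_*).$$

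3. *For any stack, including the empty one, (19) implies the conclusions of item 2 with $\theta$ in place of $\theta^\dagger$.*

4. *For a given stack signal, let $R_a=(\|e_a\|^2+\|\vartheta-\theta\|_\Gamma^2)^{1/2}$. Condition (19) holds if and only if there are $t_2\ge t_0$ and $r_0,c_*,C_*>0$ such that every solution started at any $t_1\ge t_2$ with $\zeta=0$, $b=w^\top\theta$ and $R_a\le r_0$ satisfies*

$$R_a(t)\le C_*R_a(t_1)\exp(-c_*(t-t_1)),\qquad t\ge t_1.\tag{20}$$

*Proof.* **Part 1 – Boundedness and tracking.** Consider a solution started at $t_1\ge t_0$ with $\zeta=0$ and $b=w^\top\theta$. This includes the prescribed initialization. The input to the $\zeta$ equation has norm at most $\sqrt p/(1+t-t_0)$, so

$$\|\zeta(t)\|\le\frac{\sqrt p}{k(1+t_1-t_0)}.\tag{21}$$

Let $W=\frac12\|e_a\|^2+\mathcal B_\theta(w)$. Lemma 2 gives $\frac12R_a^2\le W\le CR_a^2$ and $\nu=\rho[w^\top q]_+$. By (11) and (12),

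$$\dot W=-e_a^\top Ke_a-\gamma q^\top\mathcal Yq-\nu w^\top q=-D-\nu^2/\rho.\tag{22}$$

Thus $e_a$ and $\vartheta$ are bounded. It follows that $w$, $b$, $\beta$, $\hat\theta$ and $x$ are bounded, and the solution exists for all future times.

The signals $e_a$ and $\nu$ are Lipschitz in time and square integrable, so both tend to zero. The input to the stable $\zeta$ equation also tends to zero. Hence $\zeta\to0$ and $e\to0$.

Convexity and $w\in\partial\psi(\vartheta)$ give

$$f_\mu(q)\le\psi(\vartheta)-\psi(\theta)\le w^\top q\le\nu/\rho.\tag{23}$$

Since $|\hat\theta_i|\le|\vartheta_i|$, we have $\psi(\hat\theta)\le\psi(\vartheta)$, and item 1 follows.

**Part 2 – Convergence without excitation.** Under Algorithm 1, $\mathcal N\subset\ker\mathcal Y(t)$ for all $t$. After the $j$th selection step, every $v\in\ker\mathcal Y$ satisfies $Y(x(t))v=0$ on $[t_0,t_0+jT]$, because this continuous function has zero integral on every subinterval. The stack changes finitely often. Hence, after some finite time $t_s$, the matrix $\mathcal Y$ is constant and has kernel $\mathcal N$.

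The same trajectory and stack arise from the plant with parameter $\theta^\dagger$, and $b(t_0)=0=w(t_0)^\top\theta^\dagger$. We may therefore replace $\theta$ by $\theta^\dagger$ in $q$, $D$, $W$ and (22). For $v\in\mathcal N$, (11) gives $\frac d{dt}v^\top w=-\nu v^\top w$. Since $w(t_0)=0$, it follows that $w(t)\in\mathcal N^\perp$.

We now derive an error bound of the type used for fixed linear systems in [14], [15]. By optimality of $\theta^\dagger$, the polyhedron $\mathcal P=\partial\psi(\theta^\dagger)$ meets $\mathcal N^\perp$. Hoffman's theorem [21] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. It provides $H$ such that

$$\operatorname{dist}(w,\mathcal P\cap\mathcal N^\perp)\le H\operatorname{dist}(w,\mathcal P)\qquad\text{for all }w\in\mathcal N^\perp.$$

Write $w=\Gamma^{-1}\vartheta+\mu\sigma$. Let $\sigma_i'=\operatorname{sign}\theta_i^\dagger$ when $\theta_i^\dagger\ne0$, and $\sigma_i'=\sigma_i$ otherwise. Then $\Gamma^{-1}\theta^\dagger+\mu\sigma'\in\mathcal P$. Moreover, $\sigma_i'\ne\sigma_i$ only if $|q_i|\ge|\theta_i^\dagger|>0$. Hence $\operatorname{dist}(w,\mathcal P)\le C\|q\|$.

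There is consequently $w^*\in\mathcal P\cap\mathcal N^\perp$ with $\|w-w^*\|\le C\|q\|$. Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. Monotonicity of $\operatorname{SGN}$ gives

$$\|q\|_\Gamma^2\le(w-w^*)^\top q=(w-w^*)^\top\Pi q\le C\|q\|\,\|\Pi q\|.$$

Thus $\|q\|^2\le C\|\Pi q\|^2\le Cq^\top\mathcal Yq$ for $t\ge t_s$. By (13) and (22), $\dot W\le-cW$ for $t\ge t_s$. Therefore $e_a$ and $\vartheta-\theta^\dagger$ decay exponentially.

**Part 3 – Convergence with an arbitrary stack.** Return to $q=\vartheta-\theta$ and assume (19). Lemmas 1 and 3 apply with $f=f_\mu$ once $\|\zeta\|$ remains below $\bar\zeta$. By (22),

$$\Delta:=W(t)-W(t+L)=Q+\rho^{-1}\int_t^{t+L}\nu^2.$$

Since $\|\dot q\|\le\bar\Gamma\|\dot w\|\le C(\sqrt D+\nu)$, we have $J\le C\sqrt\Delta$. Combining (14) with (23) and averaging over $\tau\in[t,t+L]$ gives

$$c_1R_a(t)\le\frac1{\rho L}\int_t^{t+L}\nu+C_1(\sqrt Q+J)\le C\sqrt\Delta.$$

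Hence $W(t)\le C_6\Delta$ for some $C_6>1$, that is,

$$W(t+L)\le(1-C_6^{-1})W(t).$$

Since $W$ is nonincreasing, $e_a$ and $q$ decay exponentially.

For solutions with $R_a(t_1)\le1$, the bounds of Part 1, and hence all these constants, are uniform. By (21), $\|\zeta\|\le\bar\zeta$ from the start if $t_1$ is large enough. This also proves that (19) implies (20).

**Part 4 – Finite-time recovery of the signs.** Let $\xi=\theta^\dagger$ in the setting of Part 2, and $\xi=\theta$ in that of Part 3. In both cases $\vartheta-\xi$ decays exponentially. Since $x$ is bounded,

$$\frac c{1+t-t_0}\le\delta\le\frac1{1+t-t_0}.$$

After a finite time, therefore, $|\vartheta_i|\le\delta$ wherever $\xi_i=0$, while $\vartheta_i\operatorname{sign}(\xi_i)\ge2\delta$ wherever $\xi_i\ne0$. From then on, $\operatorname{sign}\hat\theta=\operatorname{sign}\xi$, and both $\|\hat\theta-\xi\|$ and $\|\hat\theta-\vartheta\|$ are at most $\|\vartheta-\xi\|$.

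The input to the $\zeta$ equation thus decays exponentially, and so do $\zeta$ and $e=e_a+\zeta$. This proves items 2 and 3.

**Part 5 – Necessity.** Suppose (20) holds, but some $v\in\mathcal Z$ has $\|v\|_\Gamma=1$ and $f_\mu(v)\le0$. Fix $L$ with $C_*\exp(-c_*L)\le1/2$. For small $r>0$, set

$$w^\circ=\Gamma^{-1}(\theta+rv)+\mu\operatorname{sign}(\theta+rv).$$

Start at $t_1$ with $e=\zeta=0$, $w=w^\circ$ and $b=w^\top\theta$. Initially $q=rv$ and $R_a=r$. Since $\theta+rv$ has the signs of $\theta$ on $S$,

$$w^{\circ\top}(rv)=r\big(f_\mu(v)+r\big)\le r^2.$$

Let $\Omega=\|e_a\|+\|w-w^\circ\|$. Then $\|q-rv\|\le\bar\Gamma\Omega$ and $\nu\le\rho r^2+C\Omega$. From (11) and (12),

$$\|\dot e_a+rY_dv\|\le C(\Omega+\|\zeta\|),\qquad \|\dot w+r\gamma\mathcal Yv\|\le C(\Omega+r^2),$$

with $C$ independent of $r$ and $t_1$. Integration and Grönwall's inequality give

$$\Omega(t_1+L)\le C_L\big(r^2+E_{t_1,L}(v)+\sup_{t\ge t_1}\|\zeta(t)\|\big).$$

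By (21) and the definition of $\mathcal Z$, the last two terms tend to zero along a suitable sequence $t_1\to\infty$. On the other hand, $R_a(t_1+L)\ge r-\sqrt{\bar\Gamma}\,\Omega(t_1+L)$. Thus (20) implies $r/2\ge r-\sqrt{\bar\Gamma}\,C_Lr^2$, which fails for small $r$. ∎

## V. Example Study

The conditions can be evaluated exactly for the plant simulated in [1]. It has $g=I_2$ and

$$Y(x)\theta=\begin{bmatrix}-x_1-x_2\\-\frac12x_1-\frac12x_2^2-\frac12x_1^2x_2\end{bmatrix}.$$

Each row uses the ten monomials of degree at most three, so $p=20$ and $s=5$. Take $r_\theta>\|\theta\|$, an empty stack, and the circular reference $x_d(t)=\varrho(\cos t,\sin t)^\top$ with $\varrho>0$.

By periodicity and (6), a direction is hidden exactly when both of its polynomials vanish on the circle. Each polynomial then has the form

$$(x_1^2+x_2^2-\varrho^2)(a_0+a_1x_1+a_2x_2).$$

Thus $\mathcal Z$ is a six-dimensional subspace. The reference is not persistently exciting, and no stack recorded on the circle has rank above 14.

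With separate coefficients for the two rows, their contributions to $h$ are

$$\begin{aligned}h_1&=\varrho^2(a_1+a_2)+(2+\varrho^2)|a_0|+2|a_1|+2|a_2|,\\h_2&=\varrho^2a_1-a_0-a_2+(1+\varrho^2)(|a_0|+|a_2|)+2|a_1|.\end{aligned}$$

Assumption 2 therefore holds exactly when $\varrho<\sqrt2$. For these radii, Theorem 1 shows that the ultimate error of SP-ICL has exact order $\lambda$ as $\lambda\to0$. For $\varrho>\sqrt2$, some hidden direction has $h<0$, and the ultimate error is bounded away from zero uniformly in $\lambda$.

For $\varrho=1$ and $\Gamma=I$, the contributions to $f_\mu$ are

$$(\mu+1)(a_1+a_2)+\mu(3|a_0|+2|a_1|+2|a_2|)$$

and

$$(\mu+\tfrac12)(a_1-a_0-a_2)+2\mu(|a_0|+|a_1|+|a_2|).$$

Condition (19) holds exactly when $\mu>1$. For any such $\mu$ and any initial plant state, (11) sets all fifteen inactive coefficients to zero after a finite time. The five active coefficients converge exponentially to their true values.

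## VI. Discussion

Under the rank condition of [1], the improvement can be stated with explicit constants. Let $z=(e,\tilde\theta)$ and $\alpha=\min\{k,\gamma\underline y\}$, and let $\underline m\|z\|^2\le V\le\overline m\|z\|^2$ as in [1]. For large $t$, (16) gives $\dot V\le-\alpha\|z\|^2+\lambda\gamma\sqrt s\,\|z\|$. Hence, for all initial conditions and gains,

$$\limsup_{t\to\infty}\|z(t)\|\le\sqrt{\overline m/\underline m}\;\frac{\lambda\gamma\sqrt s}{\alpha}.$$

The radius stated in [1] is $\sqrt{(\overline m/\underline m)\lambda\gamma\sqrt p/\alpha}$. The new radius is smaller whenever $\lambda\gamma\sqrt p<\alpha$, and it involves the number of active terms in place of the library size.

The radius in [1] requires a restriction on $\lambda$, because its derivation omits a factor $\|\tilde\theta\|$ when bounding $\lambda\gamma\tilde\theta^\top\sigma$. For example, take $n=p=1$, $Y=K=\gamma=\Gamma=\mathcal Y=1$, $\theta=5$, $r_\theta=6$ and $\lambda=8$. Then $e=\tilde\theta=4$ is an equilibrium of norm $\sqrt{32}$, whereas the stated radius is $\sqrt8$.

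Item 3 of Theorem 1 shows that the residual error of SP-ICL cannot be removed by a sharper analysis. Continuous update laws and adaptive penalties were both suggested as future work in [1], and (11) provides them together with exact convergence.

Without excitation, the true parameter need not be identifiable. The limit in item 2 of Theorem 2 equals $\theta$ exactly when $f_\mu\ge0$ on $\mathcal N$. Comparing it with an $\ell_1$ minimizer over $\theta+\mathcal N$ shows that it always satisfies

$$\|\theta^\dagger\|_1\le\min_{\xi\in\theta+\mathcal N}\|\xi\|_1+\frac{\|\theta\|_1^2}{2\mu\lambda_{\min}(\Gamma)}.$$

The results have the following limits. The two equivalences concern the uniform estimates (15) and (20), and an individual trajectory may converge when the corresponding condition fails. The rates and the recovery time may depend on $p$, on the smallest nonzero coefficient of the limit and on the conditioning of the data. Algorithm 1 and the identity $b=w^\top\theta$ rely on exact data, so no robustness to noise or to the approximation errors considered in [9] is claimed. No numerical simulations were performed.

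## VII. Conclusion

For fully actuated, exactly parametrized systems with noise-free measurements, sparse adaptive control does not require a full-rank history stack. For a given stack signal and an interior parameter, a null space condition on the hidden directions characterizes when SP-ICL satisfies a uniform settling estimate with ultimate bound $O(\lambda)$.

With an adaptive penalty and rank-based data selection, the tracking error decays exponentially without any excitation assumption, and the signs of the least-penalty consistent model are found in finite time. Under the null space condition and for a sufficiently large threshold, the same law recovers the true model without stored data. Extending the scalar filter to noisy measurements remains open.
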